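# TOTAL FOREST ITERATION HAS AN EXPONENTIAL WORST CASE UNDER EVERY CONNECTING RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Qi's method for the stochastic transportation problem, a forest is total if each of its trees is optimal on its own rows and columns. We ask how quickly the optimum can be reached if trees are connected only at total forests. For continuous demand distributions, $m$ sources and $n$ destinations, with $m\ge n$ and $n$ large, the worst-case length of the *shortest* such run from Qi's starting procedure is $(2m/n)^{\Theta(n)}$. The lower bound uses uniform demands with widely differing penalties, and it holds for every choice of connecting cells. On the same problems, a run that postpones pivoting needs only $O(m^2\log m)$ iterations. A second family, with piecewise linear demand densities, needs exponentially many steps even if each step solves the problem exactly on the union of two trees.

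**Key words:** stochastic transportation problem; total forest; connecting; pivoting; lower bound.

## 1. Introduction

The forest iteration method of Qi [8] moves between base forests by three operations. Connecting joins two trees, pivoting solves a linear transportation problem inside a tree, and cutting restores a base forest. A base forest that cannot be improved inside any one tree is called total. One policy proposed in [8, Section 8] is to pivot until the forest is total and only then to connect. We call this policy *total forest iteration*. (A separate report under that name is announced in [8]; we have not seen it.) The policy leaves the connecting cell open. Can it always be chosen so that the run is short?

Most known lower bounds for related methods concern particular rules. Zadeh [10] gave exponential examples for several network flow algorithms; see also [6]. De Loera, Haddock and Rademacher [4] gave one for an insertion rule in Wolfe's minimum-norm-point method, whose minor cycles resemble cutting. A lower bound for all rules is known for the active-set method in convex quadratic *maximization* [2]. For Wolfe's method, Disser and Mosis [5] list the corresponding question as open.

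For networks the known results are favorable. The network simplex method has a polynomial rule [7], and a broad class of separable convex flow problems is solvable in strongly polynomial time [9]. A forest method close to Qi's has recently been developed for unbalanced optimal transport [1].

In this paper we show that no connecting rule makes total forest iteration polynomial, even if the rule knows the optimal solution. We also determine the order of the exponent. Our building block is Zadeh's network, extended so that each level multiplies the number of breakpoints by any factor $r$. The bound for all rules comes from placing copies of the block in series. The boundary between two trees can lie in only one copy. In a total forest the other copies are optimally solved, and this restricts the next move to a very short step. The result does not extend to unrestricted runs, which can be short on our examples.

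Section 2 recalls the method. Sections 3 and 4 construct the block and the transportation problems. Section 5 proves the lower bound, and Section 6 an upper bound with the same order of exponent. Section 7 treats exact merging of two trees. Section 8 gives numerical examples.

## 2. Base Forests and Total Forests

The problem is

$$
\min\ \sum_{i,j}c_{ij}x_{ij}+\sum_{j=1}^n\phi_j(w_j)
\quad\text{s.t.}\quad
\sum_{j=1}^{n+1}x_{ij}=a_i,\quad \sum_{i=1}^m x_{ij}=w_j,\quad x\ge0. \tag{2.1}
$$

Here $a_i>0$ and $c_{ij}\ge0$. Column $n+1$ is a dummy column with zero costs. Cells outside it may be unavailable, as in [8, Section 8], and "cell" will mean an available cell.

Let $a=\sum_i a_i$. The demand at $j$ has a continuous distribution function $F_j$ on $[0,a]$, and $\phi_j$ is the expected penalty at unit rates $q_j^+\ge0$ for surplus and $q_j^-\ge0$ for shortage. The *price function* of column $j$ is

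$$
p_j(w)=-\phi_j'(w)=q_j^--(q_j^++q_j^-)F_j(w),\qquad p_{n+1}=0. \tag{2.2}
$$

Every continuous nonincreasing function $p$ on $[0,a]$ with $p(0)>0\ge p(a)$ has this form. It is affine when the demand is uniform on $[0,a]$.

We regard rows and columns as vertices and cells as edges. An unused column counts as a tree. For a vector $\pi$ on the vertices, the reduced cost of a cell is $c^\pi_{ij}=c_{ij}+\pi_i-\pi_j$.

**Definition 2.1** A feasible $x$ is a *forest point* if its support $f$ is a forest. It is a *base point* if there are prices $y$ with $y_j=p_j(w_j)$ on the columns and $c^y=0$ on $f$. A cell is then *violated* if $c^y_{ij}<0$. The base point is *total* if no violated cell has both ends in one tree. It is *complete* if $f$ extends to a spanning tree without violated cells. □

These are the base, total and complete forest triples of [8], with $u_i=-y_i$ and $v_j=y_j$. A base point is optimal exactly when no cell is violated. We need only the following properties of the three operations.

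1. *Connecting* takes a violated cell between two trees and moves a small amount to it from another cell in its row. The objective decreases.
2. *Pivoting* takes a tree with a violated cell inside it. It replaces $x$ on the rows and columns of that tree by a basic optimal solution of the linear transportation problem with $w$ fixed. The objective decreases.
3. *Cutting* turns a forest point into a base point without enlarging the support or increasing the objective.

**Definition 2.2** A *run* starts from an estimate $w^0$, takes a basic optimal solution of the linear transportation problem $T(w^0)$ with these column totals, and cuts. Each *iteration* is one connecting or one pivoting, followed by cutting. The run ends at an optimal point. It is a *total run* if it connects only at total base points. □

**Remark 2.3** Suppose that $c^\pi=0$ on the forest of a base point, and $c^\pi\ge0$ on all cells inside its trees. Then the point is total, because $y-\pi$ is constant on each tree. Taking for $\pi$ an optimal dual solution of $T(w^0)$ shows that the first base point of every run is total. □

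## 3. A Network with Many Breakpoints

Consider a directed network with a source and a sink, called its terminals. An arc $\alpha$ has an integer capacity $\kappa_\alpha$ and a cost $\gamma_\alpha$.

**Definition 3.1** A *flow* is any vector $z$ with $0\le z\le\kappa$. It is *exact* if it is conserved at all nonterminal nodes. Its *value* is then the net outflow from the source. A potential $\pi$ on the nodes *certifies* a flow if each arc $\alpha=(u,v)$ is full when $\pi_v-\pi_u>\gamma_\alpha$ and empty when $\pi_v-\pi_u<\gamma_\alpha$. The *rise* of $\pi$ is its value at the sink minus its value at the source. □

By linear programming duality, a flow certified by $\pi$ has minimum cost among flows with the same net inflows. Every other such minimum is also certified by $\pi$.

Fix an integer $r\ge2$. The network $G_0$ is one arc $(s_0,t_0)$ of capacity 1 and cost 0. To obtain $G_k$ from $G_{k-1}$, put $\rho=r^{k-1}$ and add a new source $s_k$ and a new sink $t_k$. For each $\ell=0,\dots,r-1$, add a pair of arcs of capacity $\rho$:

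- for even $\ell$, the arcs $(s_k,s_{k-1})$ and $(t_{k-1},t_k)$, each of cost $\ell\rho/2$;
- for odd $\ell$, the arcs $(s_k,t_{k-1})$ and $(s_{k-1},t_k)$, each of cost $((\ell+1)\rho-1)/2$.

For $r=2$ this is Zadeh's construction [10], essentially in the form used in [6]. The network $G_k$ has $2k+2$ nodes and $2rk+1$ arcs. Its costs are multiples of $1/2$, and every node is reachable from the source. Put $R=r^k$. The capacity leaving the source and the capacity entering the sink both equal $R$.

**Theorem 3.2** For each $\lambda\in\{0,\dots,R-1\}$, some potential of rise $\lambda$ certifies exact flows of values $\lambda$ and $\lambda+1$ in $G_k$.

**Proof** This is clear for $k=0$. For $k\ge1$, write $\lambda=\ell\rho+u$ with $0\le u<\rho$, and let $\tau\in\{u,u+1\}$. Fill the pairs of index less than $\ell$, send $\tau$ along both arcs of pair $\ell$, and leave the other pairs empty.

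Conservation requires a flow in $G_{k-1}$ of value $\tau$ if $\ell$ is even, and $\rho-\tau$ if $\ell$ is odd. By induction, one potential certifies such flows for both choices of $\tau$. Its rise is $\mu=u$ in the even case and $\mu=\rho-1-u$ in the odd case. Translate and extend it so that

$$
\pi_{s_k}=0,\qquad \pi_{s_{k-1}}=\frac{\lambda-\mu}2,\qquad
\pi_{t_{k-1}}=\frac{\lambda+\mu}2,\qquad \pi_{t_k}=\lambda .
$$

The potential difference is $(\lambda-\mu)/2$ on arcs of even pairs and $(\lambda+\mu)/2$ on arcs of odd pairs.

If $\ell$ is even, the first number is the cost of pair $\ell$. The second is $\ell\rho/2+u$, which lies between the values of the cost formula at $\ell-1$ and $\ell+1$. If $\ell$ is odd, the second number is the cost of pair $\ell$. The first is $((\ell-1)\rho+1)/2+u$, which again lies between the values at $\ell-1$ and $\ell+1$. Costs increase with the index within each parity, so $\pi$ certifies both flows. □

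**Theorem 3.3** Let a potential of rise $\lambda$ certify an exact flow of value $\theta$ in $G_k$. For each integer $N\in[0,R]$,

$$
\theta>N\ \Longrightarrow\ \lambda\ge N,\qquad\qquad
\theta<N\ \Longrightarrow\ \lambda\le N-1. \tag{3.1}
$$

In particular, the values of two exact flows with a common certificate differ by at most 1.

**Proof** The flow minimizes cost minus $\lambda$ times value over all exact flows. Adding two such inequalities gives $(\theta-\theta')(\lambda-\lambda')\ge0$ for any two certified pairs. By Theorem 3.2 we may take $(\theta',\lambda')=(N,N)$ in the first case and $(N,N-1)$ in the second. This proves (3.1). Hence no integer lies strictly between two values with the same certificate. □

Our flows will be only nearly exact, so we need a rounding statement.

**Theorem 3.4** Let $\pi$ certify a flow $z$ whose net inflows at the nonterminal nodes are nonnegative and have sum less than 1. Then $\pi$ certifies an exact flow whose value lies between the inflow of $z$ at the sink and its outflow at the source.

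**Proof** The flows certified by $\pi$ with nonnegative net inflows at the nonterminal nodes form a polytope. It is integral by total unimodularity. Since it contains $z$, the sum of these inflows is less than 1, and hence zero, at some vertex $z^0$. Thus $z^0$ is exact.

Decompose $z-z^0$ into cycles and paths that agree with it in sign, the paths going from nodes of net outflow to nodes of net inflow. Every path starts at a terminal. Subtract from $z$ the paths that end at nonterminal nodes. The result is exact. It lies between $z$ and $z^0$ on every arc, so $\pi$ certifies it. The subtraction can only lower the outflow at the source and raise the inflow at the sink. □

## 4. Chains in a Transportation Tableau

Let $k\ge1$ and $h\ge2$. Join $h$ copies of $G_k$, called *blocks*, by identifying the sink of each with the source of the next. Call the ends of this chain $s$ and $t$.

We use the standard conversion to a transportation tableau. Each node is a column. Each arc $\alpha=(u,v)$ is a row with supply $\kappa_\alpha$. Besides its dummy cell, this row has the cell $(\alpha,u)$ of cost 0 and the cell $(\alpha,v)$ of cost $\gamma_\alpha$. Thus

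$$
m=h(2rk+1),\qquad n=h(2k+1)+1,\qquad a\ge4R. \tag{4.1}
$$

A feasible point that does not use the dummy column corresponds to the flow $z_\alpha=x_{\alpha v}$. If $d_v$ is the capacity leaving $v$, the net inflow at $v$ is

$$
e_v=w_v-d_v .
$$

Two facts follow directly from the definitions. Being certified by a given potential is preserved when the support of $x$ shrinks. Also, if no cell of a block is violated at a base point, then the column prices certify the flow in that block.

Let $\Gamma$ be $hR$ plus the sum of all arc costs. At a base point, any two prices in one tree differ by at most $\Gamma$.

A few columns, including $s$ and $t$, are called *soft*. Their price functions will be chosen later. The other nondummy columns are *stiff*. Given $0<\delta\le1$, put $\zeta=\delta/(2n)$ and give each stiff column the price function

$$
p_v(w)=2K(d_v+\zeta-w). \tag{4.2}
$$

Its demand is uniform on $[0,a]$, and its penalty is $K(e_v-\zeta)^2$ plus a constant.

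Let $\bar x$ be the point obtained by sending $\zeta$ from $s$ to each stiff node along a directed path. It is feasible because less than one unit is sent in all. Let $\Phi>0$ bound the variation, over the feasible set, of the shipping cost plus the soft penalties. We take $K=2\Phi/\zeta^2$.

**Definition 4.1** A forest point is *admissible* if it does not use the dummy column and its objective is at most that of $\bar x$. □

**Theorem 4.2** At an admissible point, the numbers $e_v$ at the stiff columns are positive and have sum less than $\delta$. Every tree other than the dummy column contains a soft column.

**Proof** Comparison with $\bar x$ gives $K(e_v-\zeta)^2\le\Phi$, so $0<e_v<2\zeta$. This proves the first statement. Every tree contains a column, and the sum of its $w_v$ equals its total supply, which is an integer. If all its columns were stiff, the sum of their $e_v$ would be an integer strictly between 0 and 1. □

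**Remark 4.3** With the soft prices chosen below, all data can be taken rational, with length polynomial in $m+n$. Unavailable cells are not essential. If they are given a sufficiently large finite cost, they are never violated, and no optimal solution of a subproblem that we solve uses them. □

## 5. Connecting Between Total Forests

**Definition 5.1** The problem $A(h,r,k)$ has $\delta=1$ and exactly two soft columns, with

$$
p_s(w)=8\Gamma(1-w/a),\qquad p_t(w)=16\Gamma(1-w/a).
$$

Its starting estimate $w^0$ is the vector of column totals of $\bar x$. □

All demands in this problem are uniform on $[0,a]$.

**Theorem 5.2** Every base point in any run on $A(h,r,k)$ is admissible. Apart from the dummy column it has exactly two trees, $S\ni s$ and $Z\ni t$. A cell between different trees is violated exactly when its row is in $S$ and its column is in $Z$. All cells between $S$ and $Z$ lie in one block, and every other block lies wholly in one tree.

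**Proof** Consider an admissible base point. Since $0\le w_s,w_t\le R\le a/4$, we have $y_s\in[6\Gamma,8\Gamma]$ and $y_t\in[12\Gamma,16\Gamma]$. So $s$ and $t$ are in different trees, and by Theorem 4.2 there are no other nondummy trees.

The prices in $S$ lie in $[5\Gamma,9\Gamma]$ and those in $Z$ lie in $[11\Gamma,17\Gamma]$. Costs lie in $[0,\Gamma]$, and the statement about violated cells follows. In particular, no dummy cell is violated, so the next base point is admissible. The first one is admissible by the choice of $w^0$.

Each junction between blocks separates the chain. Hence the block terminals in $S$ form an initial segment and those in $Z$ a final segment. Exactly one block has a terminal in each tree. If both terminals of a block are in the same tree, the other tree cannot enter that block. □

We call the block that meets both trees the *boundary block*.

**Theorem 5.3 (Lower Bound)** Consider a run on $A(h,r,k)$ that connects at most $h-1$ times between consecutive total base points. It connects at least $r^k/2$ times. In particular, every total run on $A(2,r,k)$ has at least $r^k/2$ iterations.

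**Proof** We first show that if $\pi$ certifies the flow in a block, it continues to do so until a connecting cell is chosen in that block.

Connecting in another block changes only a row of that other block. Cutting only shrinks the support. It remains to consider pivoting, which fixes all net inflows $e_v$. Since the blocks are in series, it also fixes the net inflows of each block taken separately. The cost of a block cannot rise, since restoring its old flow would then improve the solution of the pivoting problem. So a block that had minimum cost still has minimum cost, and $\pi$ still certifies it.

Now let $x$ and $x'$ be consecutive total base points of the run. At $x$, every block other than the boundary block lies in one tree and has no violated cell. The prices at $x$ therefore certify these $h-1$ blocks.

The first operation after $x$ is a connecting in the boundary block. At most $h-2$ further connectings precede $x'$. Hence some block has a common certificate at $x$ and at $x'$.

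By Theorem 4.2, the flow of this block at each of its terminals lies in $[w_t,w_t+1)$ at $x$, and in $[w'_t,w'_t+1)$ at $x'$. Theorem 3.4 gives exact flows with values in these two intervals and with the same certificate. Theorem 3.3 now yields

$$
|w'_t-w_t|<2. \tag{5.1}
$$

The first base point is total by Remark 2.3. It has $w_t=0$, because $w_t^0=0$ and cutting adds no cell.

The last base point is optimal, so its prices certify all blocks. Their rises sum to $y_t-y_s\ge4\Gamma>hR$. Some block therefore has rise greater than $R$. By (3.1), the exact flow that Theorem 3.4 gives for this block has value $R$. Hence $w_t>R-1$ at the end.

By (5.1), the run leaves a total base point more than $(R-1)/2$ times, and each time it connects. □

**Remark 5.4** The proof is unchanged if pivoting is done by single simplex pivots. The cycle of such a pivot lies in one block and lowers its cost with $w$ fixed, so it avoids every certified block. □

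**Remark 5.5** For $r=2$ we have $m<2n$ and $k=((n-1)/h-1)/2$. Thus a policy that returns to a total forest after every $o(n/\log n)$ connectings still has a superpolynomial worst case. □

Two further policies are suggested in [8, Section 8]. One chooses a most violated cell. The other connects first until the forest is complete. We take the latter to mean that at a complete forest it pivots if it can.

**Theorem 5.6** Both policies produce total runs on $A(2,r,k)$, and so need at least $r^k/2$ iterations.

**Proof** For the first policy, we show that at each base point some $\pi$ has $c^\pi=0$ on the forest and $c^\pi\ge0$ on all nondummy cells. Remark 2.3 then applies. Such a $\pi$ exists at the start.

Given $\pi$, we may add a constant so that $\pi=y-\lambda\mathbf 1_Z$. Its reduced costs are $c^y+\lambda$ from $S$ to $Z$, and $c^y-\lambda$ from $Z$ to $S$. The largest violation $\lambda^*$ is therefore at most $\lambda$. So $y-\lambda^*\mathbf 1_Z$ also has nonnegative reduced costs, and they vanish on the forest and on the connecting cell. This potential serves at the next base point.

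For the second policy, the first base point is total with $Z=\{t\}$. It is thus optimal among points that use neither $t$ nor the dummy column. All later base points have $w_t>0$, so $Z$ contains a row. Join the dummy column to that row. If $S$ contains a row, join it to the dummy column too. Otherwise $S=\{s\}$, and we join $s$ to a row of $Z$. None of these cells is violated. Every later base point is therefore complete, and the policy pivots whenever it can. □

The same problems are easy if pivoting is postponed. We use Orlin's theorem [7]: from any feasible basis of a minimum cost flow problem with $N$ nodes, $M$ arcs and integer costs of absolute value at most $C$, a suitable primal simplex rule reaches an optimal basis in $O(NM\log(NC))$ pivots.

**Theorem 5.7** Some run on $A(h,r,k)$ has $O(m^2\log m)$ iterations.

**Proof** Fix $w_v=d_v+\zeta$ at the stiff columns, omit the dummy column, and maximize $w_t$. This is a flow problem in which the cells have cost 0 and a return arc from $t$ to $s$ has cost $-1$. Adjust the demands at $s$ and $t$ so that the return arc carries $w_t+1$. It is then always basic, and the rest of a basis is a forest with two trees $S\ni s$ and $Z\ni t$.

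Deleting a cell of such a forest separates a subtree containing neither $s$ nor $t$. If this subtree is a single row, the cell carries that row's supply. Otherwise the cell carries, up to sign, an integer plus a nonempty sum of stiff $e_v$. The sign of this amount is the same for all positive $e_v$ with sum less than 1. Thus the flow problem is nondegenerate, and every base forest of a run is a feasible basis for it.

Its improving cells are those from $S$ to $Z$. By Theorem 5.2 these are exactly the connecting cells. Connecting a cell and cutting gives a different feasible basis contained in the old basis plus that cell. This is the result of the simplex pivot.

We can therefore follow Orlin's rule. After $O(m^2\log m)$ connectings there is no cell from $S$ to $Z$. Now pivot in $S$ and in $Z$ if needed. By Theorem 4.2, neither pivoting nor the subsequent cutting can split these trees. By Remark 2.3 the result is total, and so it has no violated cell. □

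## 6. The Length of a Shortest Total Run

If all cells are available, every assignment of rows to single columns is a total base point. There are $(n+1)^m$ of these, so counting total forests gives a bound exponential in $m$. A dual ratio test does better.

We use the following count [3]. If no cycle in an $m\times(n+1)$ tableau has zero alternating cost, then $\{\pi:c^\pi\ge0\}$, taken modulo constants, has $\binom{m+n-1}{n}$ vertices. At each vertex the cells of zero reduced cost form a spanning tree.

**Theorem 6.1** For continuous demand distributions and any feasible estimate $w^0$, there is a total run with at most $4^n\binom{m+n-1}{n}$ iterations. It never pivots.

**Proof** Let $f^0$ be the support of the initial solution of $T(w^0)$. Put $b=0$ on $f^0$, and let $b$ take distinct powers of 2 on the other cells. For small $\varepsilon>0$, no cycle has zero alternating cost under $c+\varepsilon b$.

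Call a forest $f$ *good* if there are $\pi,\pi'$ such that $c^\pi+\varepsilon b^{\pi'}$ is nonnegative and vanishes on $f$ for all small $\varepsilon>0$. The forest $f^0$ is good, with $\pi$ an optimal dual solution and $\pi'=0$. Subforests of good forests are good. A base point with a good forest is total by Remark 2.3.

Suppose such a point is not optimal. The vector $\eta=y-\pi$ is constant on each tree. Among the cells with $\eta_j>\eta_i$, choose one that lexicographically minimizes

$$
\frac{(c^\pi_{ij},\ b^{\pi'}_{ij})}{\eta_j-\eta_i},
$$

and call the minimum $(\tau,\tau')$. We have $c^y_{ij}=c^\pi_{ij}-(\eta_j-\eta_i)$. Hence the violated cells are exactly the candidates whose first coordinate is less than 1. The chosen cell is therefore violated, and it joins two trees. The vectors $\pi+\tau\eta$ and $\pi'+\tau'\eta$ show that the forest stays good when this cell is added. Connect it and cut.

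The objective decreases, so no forest repeats. Fix an $\varepsilon$ small enough for all forests visited, and give any unavailable cells large generic costs. Each visited forest then lies in the spanning tree of a vertex of the dual polyhedron for $c+\varepsilon b$.

Such a tree has $m+n$ cells, so at most $2n$ of them share a row with another of its cells. The remaining cells belong to every subforest that covers the rows. Each tree thus contains at most $4^n$ visited forests. □

Let $\Lambda(m,n)$ be the maximum length of a shortest total run. The maximum is over all starts and all problems with continuous demand distributions, at most $m$ sources and at most $n$ destinations.

**Theorem 6.2** For $m\ge n\ge11$,

$$
\frac12\left\lfloor\frac{2m}{n}\right\rfloor^{\lfloor(n-3)/8\rfloor}
\ \le\ \Lambda(m,n)\ \le\ 4^n\binom{m+n-1}{n}.
$$

Hence $\log\Lambda(m,n)=\Theta(n\log(2m/n))$ for large $n$, uniformly in $m\ge n$.

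**Proof** Take $k=\lfloor(n-3)/8\rfloor$ and $r=\lfloor2m/n\rfloor$. Then $A(2,r,k)$ has $4rk+2\le m$ sources and $4k+3\le n$ destinations. Apply Theorems 5.3 and 6.1. The upper bound is at most $(8em/n)^n$. □

In particular, no bound of the form $g(n)\,m^{O(1)}$ holds for total runs.

## 7. Merging Two Trees Exactly

One might try to repair total forest iteration by using all the cells between two trees at once.

**Definition 7.1** At a total base point, a *merger* chooses two trees joined by a violated cell. It solves (2.1) on the union of their rows and columns, and takes an optimal solution whose support is a forest. □

The result is a total base point with a smaller objective. It may have several trees in place of the chosen two. One merger solves $A(h,r,k)$. We now add a third soft column, with prices chosen so that each merger splits again.

Take $h=2$, and let $o$ be the junction of the two blocks. Let $L$ be the largest integer with $L(L+1)/2<R$. Put

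$$
\delta=\frac1{8L},\qquad Q=\frac{L(L+1)}2-\frac14,\qquad P=\Gamma+R^2 .
$$

Let $\psi$ be the odd function that equals $0$ on $[0,1]$ and $u(u-1)/2$ for $u\ge1$. It is nondecreasing, and it is $L$-Lipschitz on $[0,L+\tfrac12]$.

**Definition 7.2** The problem $B(r,k)$ has soft columns $s,o,t$. For $0\le w\le2R$,

$$
p_s(w)=P,\qquad p_o(w)=P+Q-\psi(w-R),\qquad p_t(w)=P+2Q.
$$

On $[2R,a]$ each of these functions decreases linearly to 0. □

The feasible totals of the soft columns are at most $2R$. By (2.2), all demands have piecewise linear densities.

We start from an optimal forest point $x^1$ of the problem with column $t$ and the dummy column removed. It is an admissible total base point. It is also a basic optimal solution of $T(w)$ for its own column totals, so it is a start allowed by Definition 2.2.

**Theorem 7.3** Every sequence of mergers from $x^1$ to an optimal point of $B(r,k)$ has at least $L-1>\sqrt{2r^k}-3$ steps.

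**Proof** At an admissible base point, every nondummy tree contains a soft column, so all row prices are positive. No dummy cell is violated, and mergers preserve admissibility.

Let $\theta_1=R-w_s$ be the outflow from $s$, and let $\theta_2=w_t$. Since $d_o=R$, the rises of the prices across the two blocks are $Q-\psi(e_o)$ and $Q-\psi(-e_o)$. For $1\le j\le L$ put

$$
\beta_j=L+1-j,\qquad N_j=\beta_1+\dots+\beta_j,\qquad N_0=0.
$$

Then

$$
Q-\psi(\beta_j)=N_j-\tfrac14 . \tag{7.1}
$$

*Claim.* Suppose that, at an admissible base point, block 1 has no violated cell and $|\theta_2-N_{j-1}|<\delta$. Then $|\theta_1-N_j|<\delta$, and the terminals of block 1 are in different trees. The same holds with the indices 1 and 2 exchanged.

The prices certify block 1 with rise $\lambda=Q-\psi(e_o)$. Let $\theta$ be the value of the exact flow given by Theorem 3.4. By Theorem 4.2 and flow balance, $|\theta-\theta_1|<\delta$ and $|e_o-(\theta-\theta_2)|<\delta$. Therefore

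$$
|e_o-(\theta-N_{j-1})|<2\delta=\frac1{4L}. \tag{7.2}
$$

If $\theta\ge N_j$, then (7.1), (7.2) and the Lipschitz bound give $\lambda<N_j$. If $\theta\le N_j$, they give $\lambda>N_j-\frac12$. By (3.1), this excludes both $\theta>N_j$ and $\theta<N_j$. Hence

$$
\theta=N_j,\qquad N_j-\tfrac12<\lambda<N_j .
$$

A price difference within a tree is a signed sum of costs, so it is a multiple of $\frac12$. The terminals of the block are thus in different trees. For block 2, replace $e_o$ by $-e_o$. This proves the claim.

Call a total admissible point a *stage $j$ point* if the following hold, with $i=1$ for odd $j$ and $i=2$ for even $j$:

- the columns $s,o,t$ lie in three different trees;
- block $i$ has no violated cell;
- $|\theta_i-N_j|<\delta$ and $|\theta_{3-i}-N_{j-1}|<\delta$.

By the claim, $x^1$ is a stage 1 point.

Consider a stage $j$ point with $j<L$. Block $3-i$ has a violated cell, since otherwise the claim would put $\theta_{3-i}$ within $\delta$ of $N_{j+1}$. There are exactly three nondummy trees, and $o$ separates the chain. So this block is contained in the two trees of its terminals, and the only possible merger is of these two trees.

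The merger leaves the third tree, and hence $\theta_i$, unchanged. Afterwards block $3-i$ has no violated cell. By the claim, the new point is a stage $j+1$ point. Thus at least $L-1$ mergers are needed. Finally, $(L+1)(L+2)\ge2R$ gives $L+2>\sqrt{2R}$. □

**Remark 7.4** Both families use penalties that differ by exponentially large factors. We have no corresponding lower bound when the curvatures of all $\phi_j$ are comparable, or when three trees may be merged at once. □

## 8. Numerical Examples

Table 1 shows the successive units of flow in $G_2$ for $r=2$. The inner arcs are filled and then emptied again. This is why no potential remains a certificate for more than one unit.

| unit | augmenting path | cost |
|---|---|---|
| 1 | $s_2\,s_1\,s_0\,t_0\,t_1\,t_2$ | 0 |
| 2 | $s_2\,s_1\,t_0\,s_0\,t_1\,t_2$ | 1 |
| 3 | $s_2\,t_1\,s_0\,t_0\,s_1\,t_2$ | 2 |
| 4 | $s_2\,t_1\,t_0\,s_0\,s_1\,t_2$ | 3 |

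*Table 1*

For $B(2,4)$ we have $R=16$ and $L=5$. Up to errors below $1/40$, the pair $(\theta_1,\theta_2)$ must pass through $(5,0)$, $(5,9)$, $(12,9)$, $(12,14)$ and $(15,14)$.

Table 2 evaluates the bounds of Theorems 5.3 and 7.3 for $h=2$. The entries come from the formulas and are not experimental counts.

| $r$ | $k$ | $m$ | $n$ | lower bound on total runs for $A$ | lower bound on mergers for $B$ |
|---|---|---|---|---|---|
| 2 | 10 | 82 | 43 | 512 | 43 |
| 2 | 30 | 242 | 123 | 536,870,912 | 46,339 |
| 10 | 10 | 402 | 43 | 5,000,000,000 | 141,419 |

*Table 2*
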